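# Bag Equivalence of SQL Join Queries in Presence of Cyclic Foreign Keys and Two-Variable Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of deciding whether two SQL queries return the same bag of answers on every finite database that satisfies given integrity constraints. The queries are select-project-join queries with `UNION ALL` and arbitrary built-in predicates, without `DISTINCT` or subqueries. For schemas with both keys and foreign keys, earlier complete tests assume that the chase terminates, which can fail as soon as a table refers to itself.

We remove this assumption for four classes of constraints, by proving that inequivalent queries differ on a database of computably bounded size. Our main result allows any sentence of two-variable logic with counting, together with keys of any width. For fixed constraints of this kind, inequivalent queries that join at most $k$ tables differ on a database with $O(k)$ values. Bag equivalence is therefore decidable whenever the existential theory of the built-in predicates is. Under the same constraints, *set* equivalence is undecidable even for conjunctive queries.

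The other three classes consist of embedded dependencies, with no acyclicity condition: one key per table with foreign keys of any width; arbitrary keys with unary inclusion dependencies, where the bound is polynomial; and functional dependencies with unary inclusion dependencies. We also obtain tests for grouped queries that return `COUNT(*)` along with sums, and an algorithm for finding minimum-size reformulations of conjunctive queries.

## 1 Introduction

A query optimizer may replace one query by another only if the two are equivalent. For conjunctive queries (*CQs*), Chandra and Merlin [2] characterized equivalence under set semantics. SQL retains duplicates, and Chaudhuri and Vardi [4] gave the corresponding characterizations for bag and bag-set semantics.

Integrity constraints make more queries equivalent. Under set semantics, the standard way to exploit them is the chase [11]. Chirkova and Genesereth [5] took up the problem for bags. They proposed equivalence tests and reformulation algorithms that use only multiplicity-preserving chase steps, under the assumption that the ordinary chase terminates. They named queries with arithmetic comparisons as a direction for further work.

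The termination assumption excludes common schemas, such as a table of employees with a foreign key to each employee's manager. For set semantics, this obstacle was overcome for several classes of constraints by Johnson and Klug [17], Rosati [22], and Amarilli and Benedikt [1]. For bags, the most recent result that we know is due to Cohen [7]. She bounds the size of counterexamples under keys and *acyclic* foreign keys, for queries that satisfy an anchoring condition. Such bounds are needed by equivalence checkers that search databases up to a given size [12, 16], since otherwise an unsuccessful search proves nothing.

One might expect bags to be harder than sets here, as they are for containment [23, 24]. We show that for equivalence they can be strictly easier. The multiplicity of an answer is a polynomial of low degree in the rows of the database. So if a counterexample can be simplified in many independent ways, some combination of the simplifications is again a counterexample. It does not matter which matches of the queries are created or destroyed along the way. The work lies in finding simplifications that respect the constraints.

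**Our contributions.** Let $k$ be the largest number of tables in a `FROM` clause, and let $a$ be the largest arity. For inequivalent select-project-join queries with `UNION ALL`, we obtain the following counterexamples.

- Under a sentence of two-variable logic with counting and any keys, there is one with at most $ck$ values, where $c$ is computable from the constraints (Theorem 5.1). This is our main result.
- With at most one key per table and foreign keys of any width, there is one with at most $k(a+1)+1$ values (Theorem 4.1).
- With any keys and unary inclusion dependencies, there is one with at most $20a^2\ell k$ rows per table, where $\ell$ is the total number of tables and columns (Theorem 4.2).
- With functional dependencies, keys, and unary inclusion dependencies, there is one of computably bounded size (Theorem 5.2).

The bounds do not depend on the built-in predicates in the queries. They give decision procedures when the existential theory of these predicates is decidable, see Section 6. To our knowledge, these are the first decision procedures for bag equivalence under keys and cyclic foreign keys. We do not treat duplicate elimination, subqueries, or constraints that themselves use built-in predicates.

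## 2 Preliminaries

### 2.1 The Basics

Fix an infinite domain $\mathbb D$ of *values*, with any built-in functions and predicates. A *schema* lists finitely many tables, each with at least one column, and a finite set $\Sigma$ of constraints. We also denote the schema by $\Sigma$. A *database* has a finite bag of rows over $\mathbb D$ for each table. Two copies of a tuple count as two rows.

A *block* is a query

$$\texttt{SELECT } \bar e \texttt{ FROM } R_1\,t_1,\dots,R_j\,t_j \texttt{ WHERE } \theta,$$

where $\bar e$ is a list of terms and $\theta$ is a quantifier-free formula over the entries of $t_1,\dots,t_j$. Each choice of rows satisfying $\theta$ contributes one copy of $\bar e$ to the answer. An *SPJ query* is a `UNION ALL` of blocks, and its *width* is the largest $j$. A CQ is a single block that uses only columns, constants, and conjunctions of equalities. We write CQs as rules.

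### 2.2 Keys and Dependencies

A *key* of a table is a nonempty set of columns on which no two rows agree. Bag-set semantics is the special case in which every table has a key. A *functional dependency* (*fd*) $X\to A$, with $X$ nonempty, says that rows agreeing on $X$ agree on $A$.

An *inclusion dependency* $R[X]\subseteq R'[Y]$, for lists $X,Y$ of distinct columns, says that each row $t$ of $R$ has a row $t'$ of $R'$ with $t[X]=t'[Y]$. It is *unary* if the lists have length one. It is a *foreign key* if $Y$ is a key of $R'$.

In a *single-key schema*, each table has at most one key, and all other constraints are inclusion dependencies whose right-hand sides use only key columns. All columns of a table without a key count as key columns for this purpose.

### 2.3 Two-Variable Constraints

The logic $C^2$ is first-order logic with equality, two variables, and counting quantifiers $\exists^{\ge j}$. To apply it to tables of any arity, we treat rows as objects.

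A schema may name finitely many constants. It may also designate some tables of arity at most two as *link tables*, which are sets. The other tables are *ordinary*. The *incidence structure* of a database has as elements its values, the constants, and the rows of its ordinary tables. It has the following predicates:

- a unary predicate for each constant and for each ordinary table;
- a binary predicate for each column of an ordinary table, joining a row to its entry;
- each link table, as a predicate on values.

A *filtered key* $(R,K,\psi)$, for an ordinary table $R$ and a $C^2$ formula $\psi(x)$, says that no two rows of $R$ that satisfy $\psi$ agree on $K$. A *two-variable schema* consists of a $C^2$ sentence over the incidence structure and finitely many filtered keys.

Such schemas express all keys, unary inclusion dependencies, enumerated domains, disjointness and covering constraints, and the cardinality bounds of entity-relationship diagrams. With a constant for `NULL`, they express nullable single-column foreign keys and `UNIQUE` constraints that ignore nulls.

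### 2.4 Queries with Grouping and Aggregation

A *counted aggregate query* groups the answer to an SPJ query by some of its columns. For each group it returns the grouping values, `COUNT(*)`, and the sums of some real-valued columns. Its width is that of the SPJ query. Since the count is returned, averages carry the same information as sums. Two such queries are *compatible* if they have equally many grouping columns and equally many sums.

## 3 Problem Statement

Queries $Q$ and $Q'$ are *equivalent under* $\Sigma$, written $Q\equiv_\Sigma Q'$, if they return the same bag on every database that satisfies $\Sigma$. A *counterexample* is such a database on which they differ.

The **Equivalence Problem** is to decide $Q\equiv_\Sigma Q'$, given $\Sigma$, $Q$, and $Q'$. We solve it by computing, from $\Sigma$ and the width of the queries, a bound on the size of a smallest counterexample.

We also consider a version of the **Query-Reformulation Problem** of [5]: given $\Sigma$ and a CQ $Q$, find the CQs equivalent to $Q$ under $\Sigma$ that have the fewest subgoals.

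## 4 Small Counterexamples under Keys and Foreign Keys

In this section we introduce the lemma on which all our bounds rest. We then apply it to two kinds of schemas with keys and foreign keys.

### 4.1 Motivating Example

**Example 4.1.** Table $E$ has numeric columns *id* and *mentor*. Each column is a key, and *mentor* is a foreign key to *id*. Consider the queries

$$
\begin{aligned}
Q_1(x)&\;\text{:-}\;E(x,y). & Q_3(z)&\;\text{:-}\;E(x,y),\,E(z,u),\,x\le z<y.\\
Q_2(y)&\;\text{:-}\;E(x,y). & Q_4(z)&\;\text{:-}\;E(x,y),\,E(z,u),\,y\le z<x.
\end{aligned}
$$

On a finite database, $E$ is the graph of a permutation, so $Q_1\equiv_\Sigma Q_2$. A permutation moves as many elements upward across a threshold as downward, so $Q_3\equiv_\Sigma Q_4$ as well. The chase of these queries does not terminate. Moreover, both equivalences fail on the infinite table $\{(i,i+1):i\ge0\}$, on which all chase steps remain valid.

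One also cannot shrink a counterexample just by deleting rows. If $E$ is one long cycle, then no proper nonempty subset of its rows satisfies the foreign key. What preserves the constraints is a *splice*, which replaces rows $(x,y)$ and $(y,z)$ by $(x,z)$. A single splice may destroy a counterexample. But Lemma 4.2 will show that, for queries of width $k$, among any $k+1$ splices on disjoint rows there is a nonempty set that does not. □

### 4.2 Independent Edits

**Definition 4.1 (Degree, witness).** A real-valued function $f$ on databases has *degree at most $k$* if $f(D)=\sum_T w(T)$. Here $T$ ranges over the sets of at most $k$ rows of $D$, and $w(T)$ depends only on the tables and entries of these rows. A *witness* for $f$ is a database $D\models\Sigma$ with $f(D)\ne0$. We always assume $k\ge1$. □

**Lemma 4.1.** *For an SPJ query of width at most $k$, the multiplicity of any fixed answer tuple has degree at most $k$. For a counted aggregate query of width at most $k$, so do the count and each sum of any fixed group, taken as zero when the group is absent.*

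*Proof.* Group the choices of rows in each block by the set $T$ of rows that they use. □

**Definition 4.2 (Local family).** Let $I$ be a finite set of *edits*, and let $D_J$ be a database for each $J\subseteq I$. The family is *$r$-local* if there is a fixed finite set of *slots* with two properties. Each $D_J$ consists of the contents of the slots, a slot holding one row or nothing. For each slot there are at most $r$ edits whose membership in $J$ determines its content. □

**Lemma 4.2.** *Let $f$ have degree at most $k$, and let $(D_J)_{J\subseteq I}$ be $r$-local with $f(D_\emptyset)\ne0$. Then $f(D_J)\ne0$ for some $J$ with $|I\setminus J|\le kr$.*

*Proof.* Put $y_i=0$ if $i\in J$, and $y_i=1$ otherwise. Then $f(D_J)$ is a sum over sets of at most $k$ slots, and each term depends on at most $kr$ of the $y_i$. It is thus a nonzero multilinear polynomial of degree at most $kr$. Take a monomial with nonzero coefficient whose index set $I_0$ is minimal under inclusion. At $J=I\setminus I_0$, the polynomial equals this coefficient. □

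Thus, if all the $D_J$ satisfy $\Sigma$, we may perform all but at most $kr$ of the edits and still have a witness.

### 4.3 Tables with One Key

**Theorem 4.1.** *Let $\Sigma$ be a single-key schema of arity at most $a$, and let $f$ have degree at most $k$. If $f$ has a witness, then it has one with at most $k(a+1)+1$ values, in which at most $k$ rows are surplus copies of other rows.*

*Proof.* Let $D$ be a witness with set of values $V$. For a new value $z$, let $\Pi_z$ be the set of all rows obtained from a row of $D$ by writing $z$ into every non-key column and into at least one key column.

Let $F$ be a finite set of new values, and let $W\subseteq V$. If $W$ is nonempty, we require $F$ to be nonempty and fix $z_0\in F$. Obtain $D_{F,W}$ from $D\cup\bigcup_{z\in F}\Pi_z$ in two steps. Delete every row with a value from $W$ in a key column, and replace the remaining occurrences of values from $W$ by $z_0$.

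We claim that $D_{F,W}\models\Sigma$. The keys hold because they hold in the union, and key entries are never altered.

Consider $R[X]\subseteq R'[Y]$ and a surviving row $r$ of $R$. It comes from a row $t$ of $D$ by replacing zero or more entries with a single $z\in F$, and its other entries lie outside $W$. If no entry was replaced, take $z=z_0$ whenever $z$ is needed below. Choose a row $t'$ of $R'$ in $D$ with $t'[Y]=t[X]$. In $t'$, write $z$ into the columns of $Y$ that correspond to replaced entries, and into all key columns holding a value from $W$. If nothing changes, then $t'$ survives and matches $r$. Otherwise, filling the non-key columns with $z$ gives a surviving row of $\Pi_z$ that matches $r$. This proves the claim.

We now apply Lemma 4.2 three times. Adding the sets $\Pi_z$ for $k+1$ new values is a 1-local family, so some $D_{F,\emptyset}$ with $1\le|F|\le k+1$ is a witness. For this $F$, the family $(D_{F,W})_{W\subseteq V}$ is $a$-local, so it contains a witness with $|V\setminus W|\le ka$. Finally, deleting surplus copies of rows preserves $\Sigma$ and is 1-local. □

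### 4.4 Single-Column Foreign Keys

With several keys per table, the constraints can force the finite-database effects of Example 4.1. A polynomial bound holds nevertheless.

**Theorem 4.2.** *Let $\Sigma$ consist of keys and unary inclusion dependencies. Let $a$ be the largest arity and $\ell$ the total number of tables and columns. If a function of degree at most $k$ has a witness, then it has one with at most $20a^2\ell k$ rows per table.*

The proof first renames values until the columns are almost nested. It then removes one value from all the largest columns at once, and one row from all the largest tables. Appendix A has the details.

## 5 Small Counterexamples under Two-Variable Constraints

In this section we state the main result and extend the method to functional dependencies. We first explain why the result cannot come from the known techniques for set semantics.

### 5.1 Why Not Reduce to Set Semantics?

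Pratt-Hartmann [21] showed that finite query answering under $C^2$ sentences is undecidable. In our terms this gives the following fact, for which we include a short reduction.

**Proposition 5.1.** *Set equivalence of Boolean CQs under two-variable schemas is undecidable.*

*Proof.* Given a set of Wang tiles, use binary link tables $H,V,\bar H$ and a unary link table for each tile. A $C^2$ sentence states that $H$ and $V$ are total functions, that $\bar H$ is the complement of $H$, and that each value carries exactly one tile, with tiles matching along $H$ and $V$. The queries

$$Q()\;\text{:-}\;H(x,y),V(y,w),V(x,z),\bar H(z,w)\qquad\text{and}\qquad Q'()\;\text{:-}\;H(x,y)$$

differ as sets exactly on the nonempty databases in which the two functions commute. Commuting functions on a finite set both permute the eventual image of their composition. So such a database exists if and only if there is a doubly periodic tiling, which is undecidable [15]. □

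A counterexample to set equivalence here must have *no* match of $Q$. That condition is not the nonvanishing of a function of bounded degree, and edits need not preserve it.

### 5.2 The Main Theorem

**Theorem 5.1.** *From a two-variable schema $\Sigma$ one can compute a number $c_\Sigma$ with the following property. For every $k\ge1$, if a function of degree at most $k$ has a witness, then it has one whose incidence structure has at most $c_\Sigma k$ elements.*

Appendix B has the proof. Its difficulty is that keys can make a witness rigid. For instance, a table with key $\{A,B\}$ may already hold every pair of available values, so that no row can be redirected. We therefore enlarge the witness before shrinking it:

1. We add many copies of a small gadget that is compatible with the constraints.
2. We redirect references to popular elements into separate copies of the gadget. Outside a bounded kernel, almost all elements then have bounded degree.
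3. We find many balanced groups of elements that are far apart, and splice them out.

Each stage uses Lemma 4.2. The resulting bound on $c_\Sigma$ is non-elementary, and we do not determine the complexity of the Equivalence Problem for this class.

### 5.3 Functional Dependencies

An fd that is not a key is not directly a two-variable constraint. In combination with unary inclusion dependencies, however, fds can be reduced to that case.

**Theorem 5.2.** *Let $\Sigma$ consist of fds, keys, and unary inclusion dependencies. From $\Sigma$ and $k$ one can compute a number $n$ such that every function of degree at most $k$ that has a witness has one with at most $n$ rows.*

The proof, in Appendix C, cuts each table into pieces of bounded size. It then treats each piece as one wide row and applies Theorem 5.1.

## 6 $\Sigma$-Equivalence Tests for SPJ and Aggregate Queries

Call a schema *admissible* if it satisfies the hypotheses of Theorem 4.1, 4.2, 5.1, or 5.2. Each of these theorems gives a computable bound on the number of rows.

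### 6.1 Equivalence Tests for SPJ Queries

**Theorem 6.1.** *Let $\Sigma$ be admissible. Two SPJ queries of width at most $k$ that are not equivalent under $\Sigma$ have a counterexample within the bound of the corresponding theorem. If the existential theory of the built-ins is decidable, then so is the Equivalence Problem for SPJ queries and admissible schemas.*

*Proof.* Fix a tuple whose multiplicities differ on some counterexample, and let $f$ be the difference of its two multiplicities. By Lemma 4.1, $f$ has degree at most $k$. Every witness for $f$ is a counterexample, which proves the first claim.

Whether a database satisfies $\Sigma$ depends only on the numbers of rows and on the equalities among the entries and the constants of $\Sigma$. List the finitely many such patterns within the bound that satisfy $\Sigma$. For a fixed pattern, each multiplicity counts the true members of a finite list of quantifier-free conditions. So the existence of entries and an answer tuple with different multiplicities is an existential sentence. □

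The hypothesis on built-ins is necessary, since a block with condition $\theta$ over one unconstrained table is always empty exactly when $\theta$ is unsatisfiable. It holds, for example, for linear integer arithmetic and for real arithmetic. For CQs only equality is needed.

**Corollary 6.1.** *Under keys and unary inclusion dependencies, equivalence of SPJ queries with order comparisons over the rationals is in PSPACE, with the schema part of the input.*

*Proof.* By Theorem 4.2, it suffices to try all order types of polynomially many entries and the constants. Multiplicities can be counted in polynomial space. □

Some restriction on the inclusion dependencies is unavoidable. Finite implication of an fd by fds and inclusion dependencies is undecidable [3, 19]. An fd $X\to A$ on $R$ can be enforced by a new table $R'$ with key $X$ and the dependency $R[XA]\subseteq R'[XA]$. An fd $X\to A$ is implied exactly when the Boolean self-joins on $X$ and on $XA$ are bag equivalent. Hence no computable bound exists for keys with unrestricted inclusion dependencies.

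### 6.2 Equivalence Tests for Aggregate Queries

**Theorem 6.2.** *Theorem 6.1 also holds for compatible counted aggregate queries, provided that addition is among the built-ins.*

*Proof.* Two such queries differ on a database exactly when the count or some sum differs for some group. By Lemma 4.1, each of these differences has degree at most $k$. The rest of the proof is unchanged. □

### 6.3 Reformulation of CQs

**Theorem 6.3.** *Let $\Sigma$ be admissible, and let $Q$ be a CQ that is nonempty on some database satisfying $\Sigma$. One can compute, up to renaming of variables, all CQs equivalent to $Q$ under $\Sigma$ that have the fewest subgoals.*

*Proof.* An equivalent CQ cannot mention a constant absent from both $Q$ and $\Sigma$. Indeed, a database on which $Q$ is nonempty can be renamed to avoid that constant, and the two queries then differ on it. So there are finitely many candidates with no more subgoals than $Q$. Test each by Theorem 6.1. □

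## 7 Related Work

Chaudhuri and Vardi [4] characterized bag and bag-set equivalence of CQs without constraints. Cohen, Nutt, and Sagiv [8] treated comparisons and aggregation. Cohen, Sagiv, and Nutt [9] reduced equivalence to equivalence on small databases by decomposing a database into small subdatabases. That idea is a precursor of Lemma 4.2, but Example 4.1 shows that subdatabases do not suffice under constraints. Bag containment of CQs was recently shown to be undecidable [23, 24].

Cohen [6] gave an equivalence test in presence of inclusion dependencies. Chirkova and Genesereth [5] posed the problem for general embedded dependencies, and our proofs do not depend on their tests. The closest work is Cohen's [7], which also obtains small counterexamples from the polynomial nature of multiplicities. Her queries may mix set and bag semantics, which ours may not. Her results under constraints require acyclic foreign keys and key-anchorable queries. The polynomial fact behind Lemma 4.2 is standard, and our contribution is the construction of edits that preserve the constraints.

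Under set semantics, Rosati [22] settled finite containment for single keys and foreign keys. Amarilli and Benedikt [1] did so for fds and unary inclusion dependencies. Theorems 4.1 and 5.2 provide counterparts for bag equivalence. Appendix C uses the cycle-reversal rule of Cosmadakis, Kanellakis, and Vardi [10], and the renaming in Appendix A is the shifting operation of extremal set theory.

Appendix B borrows normal forms, silent types, and stars from the study of $C^2$ satisfiability [13, 20]. Graphs without short cycles are also a familiar tool in that area. Kourtis and Pratt-Hartmann [18] added unary and binary path-functional dependencies to the *guarded* fragment of $C^2$. Theorem 5.1 allows unguarded sentences and keys of any width, but no paths.

## Appendix A. Proof of Theorem 4.2

For a value $v$, let $T(v)$ be the set of columns in which $v$ occurs. Among the witnesses with the fewest rows, choose one that maximizes $\sum_v|T(v)|^2$.

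**The columns are almost nested.** Suppose that $T(u)$ and $T(v)$ are incomparable. Rename $v$ to $u$ in every column that contains $v$ but not $u$. This preserves keys, because it is injective on each column. It replaces the two sets by their union and intersection, so it preserves the inclusion dependencies and increases the sum.

Such edits on disjoint pairs form an $a$-local family. By Lemma 4.2, there cannot be more than $ka$ disjoint incomparable pairs. Call the members of a maximal family of such pairs *exceptional*. There are at most $2ka$ exceptional values, and the sets $T(v)$ of the others form a chain. Equivalently, the columns are nested once exceptional values are ignored.

**A gap in the sizes.** The *size* of a table is its number of rows, and that of a column is its number of distinct values. Put $h=ka+1$ and $g=3ka+1$. Suppose that the largest size $n$ exceeds $20a^2\ell k$, so that $n>5a\ell g$.

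List the distinct positive sizes in decreasing order, followed by zero, and take the first gap of length at least $g$. Call the tables and columns above this gap *top*. Their sizes exceed $n-\ell g>4a\ell g$, and every top column belongs to a top table.

If there are top columns, then by nestedness at least $g-2ka=h$ values occur in all top columns and in no others. Choose such values $v_1,\dots,v_h$.

**Choosing rows.** In each top table, we mark rows as follows.

- In a top column, at most $2\ell g$ rows hold a repeated value. Mark these rows, and mark the at most $h$ further rows that hold some $v_i$ there.
- A non-top column has at least $g$ fewer values than the table has rows. Choose $h$ *spare* cells in it, none of which is the first occurrence of its value. Mark their rows and the rows of the corresponding first occurrences.

This marks at most $a(2\ell g+h)$ rows.

Now choose distinct unmarked rows $t_1,\dots,t_h$, one at a time. After choosing $t_i$, consider each non-top column in which its entry is repeated. If no marked row holds that value in a non-spare cell of the column, mark another row that holds it there. That cell is not spare and that row is not an earlier $t_j$, since in either case a suitable marked row would already exist.

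The whole process uses at most $a(2\ell g+h)+h(a+1)\le4a\ell g$ rows, so it can be completed.

**The edits.** Edit $i$ does the following in every top table.

1. It deletes $t_i$.
2. In each top column $A$, it replaces $v_i$ by $t_i[A]$.
3. In each non-top column $A$ where $t_i[A]$ is not repeated, it writes $t_i[A]$ into the $i$th spare cell.

Perform any set $J$ of these edits. No two surviving cells of a column become equal, so the keys hold. The values $v_i$ with $i\in J$ disappear from the database, and every other value occurs in the same columns as before. So the inclusion dependencies hold.

The family is $a$-local and $h>ka$. Lemma 4.2 yields a witness with fewer rows, a contradiction. □

## Appendix B. Proof of Theorem 5.1

In this appendix, *bounded* means bounded by a number computable from $\Sigma$ alone.

### B.1 Normal Form

Add to the sentence of $\Sigma$ axioms stating that a structure is an incidence structure. They say that each element is a value or a row of exactly one table, and that column predicates assign one value to each row of their table and hold of nothing else. They also say that link predicates hold only of values, that the constants name distinct values, and that every other value occurs in some table. All of this is expressible in $C^2$.

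Eliminate quantifiers from the sentence and the filters, innermost first. To remove $\exists^{\ge j}y\,\psi(x,y)$, with $\psi$ quantifier-free and $j\ge1$, replace it by a new predicate $U(x)$. Introduce graphs $G_1,\dots,G_j$ of new total functions, and require for all $x,y$ and $i\le j$ that

$$U(x)\wedge G_i(x,y)\to\psi(x,y)\wedge\bigwedge_{i'\ne i}\neg G_{i'}(x,y),
\qquad
\neg U(x)\wedge\psi(x,y)\to\bigvee_{i'<j}G_{i'}(x,y).$$

Also extend each column predicate to the graph of a new total function, and name the set of rows subject to each filtered key by a unary predicate. We obtain conditions of three forms.

- **(N1)** $\forall x\forall y\,\alpha$, with $\alpha$ quantifier-free.
- **(N2)** $G_1,\dots,G_m$ are graphs of total functions $g_1,\dots,g_m$, where $m\ge1$.
- **(N3)** For each of $\kappa$ keys $(U,K)$, no two elements of $U$ have the same *key tuple* $(g_i(x))_{i\in K}$.

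A *model* is a finite structure satisfying (N1)–(N3). Every nonempty incidence structure satisfying $\Sigma$ expands to a model, and every model $N$ represents a database satisfying $\Sigma$. We write $f(N)$ for the value of $f$ on that database. Under (N1) and (N2), key tuples consist of values, so no row occurs in a key tuple.

When we create an element that is a value, we take an unused member of $\mathbb D$. For Lemma 4.2, each table has a slot for each potential element, or for each ordered pair of elements if it is a binary link table.

The *1-type* of an element and the *2-type* of a pair of distinct elements are their atomic types. A structure satisfies (N1) if all its 1-types and 2-types occur in some model. A 2-type is *silent* if it contains no $G_i$ in either direction.

### B.2 Packets and Covers

Let $\Lambda$ be a finite set of labels with an involution $\lambda\mapsto\bar\lambda$. A *bundle* is a finite multiset of labels, thought of as the half-edges at a vertex. A family of bundles is *balanced* if each $\lambda$ occurs in it as often as $\bar\lambda$.

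**Lemma B.1.** *A balanced family of bundles of size at most $\Delta$ can be partitioned into balanced subfamilies, called packets, with at most $Z=(2|\Lambda|\Delta+1)^{|\Lambda|}$ members each.*

*Proof.* Give each bundle the vector whose $\lambda$-coordinate is the multiplicity of $\lambda$ minus that of $\bar\lambda$. These vectors sum to zero. The Steinitz lemma [14] says that vectors in $\mathbb R^d$ of norm at most $\Delta$ with sum zero can be ordered so that all partial sums have norm at most $d\Delta$. In the maximum norm, the partial sums then take at most $Z$ values. If the family has more than $Z$ members, two of the first $Z+1$ partial sums coincide. Remove the packet between them and repeat. □

A *cover* of a multigraph replaces each vertex by copies with the same half-edges. Each edge of the cover joins copies of the ends of the corresponding original edge.

**Lemma B.2.** *From a finite multigraph one can compute a finite cover with no cycle of length at most four. In particular, the cover has no loops or parallel edges.*

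*Proof.* Orient the edges. Since free groups are residually finite, a search finds a finite group with elements $\gamma_e$, one for each edge, that satisfy no nonempty reduced relation of length at most four. For each edge $e$ from $x$ to $y$ and each group element $\gamma$, join $(x,\gamma)$ to $(y,\gamma\gamma_e)$. A short cycle would spell such a relation. □

To *wire* a packet, take two copies of it, pair each half-edge $\lambda$ with a half-edge $\bar\lambda$, and apply Lemma B.2. The two copies make the pairing possible when $\lambda=\bar\lambda$.

### B.3 Safe Changes

Fix a model $M$ with $f(M)\ne0$. A *class* is the set of its elements of a given 1-type. Let $t$ be the number of possible 1-types, and let $\Gamma$ be a computable function with $\Gamma(s)>s$, on which we place two requirements below.

Put $s_0=1$ and $s_{j+1}=\Gamma(s_j)$. One of the intervals $(s_j,s_{j+1}]$ with $0\le j\le t$ contains the size of no class. Let $s=s_j$. The *kernel* $C$ is the union of the classes of size at most $s$. It contains the constants, and its size is at most $ts$, which is bounded. All other classes are *large*, with more than $\Gamma(s)$ elements. If there are none, we are done.

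Our first requirement is $\Gamma(s)\ge2m+2$. For large classes $A,B$ with $|A|\le|B|$, possibly equal, $A\times B$ then has at least $(2m+1)|B|$ pairs of distinct elements. At most $2m|B|$ of them are not silent. So some silent 2-type of $M$ fits any two large classes. Whenever we create a pair without an edge, or remove an edge, we give the pair such a type, chosen for that pair in advance.

A *variant* is a finite structure that agrees with $M$ on $C$, uses only 1-types and 2-types of $M$, and whose other elements have the 1-types of large classes. These other elements are its *vertices*. We use the following terms for variants.

- The *profile* of a vertex consists of its 1-type and its 2-types with each element of $C$.
- A vertex is *anchored* if its profile shows that it is the image of a kernel element under some $g_i$, or that it has a key tuple inside $C$. In a model, an anchored vertex shares its profile with no other vertex.
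- Vertices $x,y$ form an *edge* if their 2-type is not silent. The edge *points to* $y$ if some $G_i(x,y)$ holds.
- The edge is *essential at* $y$ if it points to $x$, or if $y$ is the only element outside $C$ in some key tuple of $x$. This is read off from the 2-type and the profile of $x$.
- An edge essential at both ends is *tight*. Any other edge is essential at exactly one end, its *owner*, and is *loose*. It points only to its other end, its *target*.
- The *label* of the edge at $x$ consists of the profile of $x$, the profile of $y$, and the 2-type of $(x,y)$. The involution maps it to the label at $y$.
- The *star* of a vertex consists of its profile, the multiset of labels of its tight edges, and the multiset of 2-types of the loose edges that it owns.

Two facts follow from the definitions. A loose edge remains loose if it is moved to another target of the same 1-type. In a model, at most $\Delta_0=m+\kappa(ts+1)^m$ edges are essential at any vertex.

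A variant is *good* if it is a model and all its stars occur in $M$.

**Lemma B.3.** *Let $N$ be good, and let $N'$ be a variant. Call an edge of $N'$ new unless it is an edge of $N$ with the same 2-type. Then $N'$ is good if the following hold.*

1. *$N$ and $N'$ have the same anchored vertices, and all common vertices have the same profiles.*
2. *Every star of $N'$ occurs in $M$.*
3. *No new edge points to an anchored vertex or lies on a 4-cycle.*

*Proof.* (N1) holds in every variant. (N2) holds at kernel elements by condition 1. It holds at vertices by condition 2, since a star determines the number of $G_i$-successors.

For (N3), suppose that $x\ne x'$ share a key tuple in $N'$. Let $B$ be the set of its entries outside $C$.

Suppose first that $x,x'$ are both vertices and $B=\{y\}$. Then the edges $xy$ and $x'y$ are tight, and their labels determine the two key tuples in terms of $y$. A vertex of $M$ with the same star as $y$ therefore has two neighbors that violate the key, which is impossible.

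In the remaining cases, we show that $x$ and $x'$ already share the tuple in $N$, again a contradiction. If $B$ is empty, each of them is in $C$ or is anchored, and condition 1 applies. Otherwise it suffices to show that no edge from $x$ or $x'$ to $B$ is new. If one of the two is in $C$, then all members of $B$ are anchored. If both are vertices and $|B|\ge2$, then each such edge lies on a 4-cycle. In both cases condition 3 applies. □

### B.4 The Gadget

The bundles of tight labels at the vertices of $M$ form a balanced family. Partition it by Lemma B.1 into packets of size at most $Z$. Let $p$ bound the number of profiles. Both $Z$ and $p$ are computable from $s$, and our second requirement is $\Gamma(s)\ge pZ$.

At most $pZ$ vertices lie in packets that contain an anchored vertex. So each large class meets a packet with no anchored vertex. Let $X$ be the union of one such packet for each large class.

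Take two copies of $X$, keeping the profiles, and pair up their tight half-edges. Give each copied vertex the loose edges that its original owns, using as target any copied vertex of the required 1-type. Then apply Lemma B.2.

The resulting graph $P$ has bounded size and no cycle of length at most four. It has no anchored vertex, it contains the 1-type of every large class, and all its stars occur in $M$.

### B.5 The Three Stages

Put $h=k(m+1)$. Every family below is $(m+1)$-local, so Lemma 4.2 lets us perform all but at most $h$ of its edits.

**Stage 1: Enlarging.** Let $E$ be the set of loose edges of $M$. Consider $|E|+h$ edits, each adding a new copy of $P$. The profiles determine the 2-types between these copies and $C$, and all remaining new pairs are silent. Every combination of edits is good by Lemma B.3, and each slot depends on at most two edits. We obtain a good variant with $f\ne0$ that contains at least $|E|$ copies of $P$.

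**Stage 2: Redirecting.** Assign to each $e\in E$ its own copy $P_e$. Edit $e$ moves the target of $e$ to a vertex of $P_e$ with the same 1-type. No star changes. The new edge points only to an unanchored vertex, and it lies on no cycle because it is the only edge leaving $P_e$. So every combination of edits is good. A vertex owns at most $m$ loose edges, and each pair is affected by at most one edit.

We obtain a good variant with $f\ne0$ in which at most $h$ edges of $E$ keep their targets. With the bounded number $\Delta=\Delta_0+|P|+1$, its vertices satisfy

$$\sum_x\max(0,\deg x-\Delta)\le h.\tag{1}$$

**Stage 3: Shrinking.** Let $N$ be a smallest good variant that has $f(N)\ne0$ and satisfies (1). We show that its number of vertices is at most a bounded multiple of $h$.

Call a vertex *heavy* if its degree exceeds $\Delta$, and *light* otherwise. By (1), there are at most $h$ heavy vertices, of total degree at most $h(\Delta+1)$. The *full star* of a vertex consists of its profile and the labels of *all* its edges. It determines the star.

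Give each light vertex the bundle of all its labels. Split each heavy vertex into bundles of one label each. This family is balanced, so Lemma B.1 partitions it into packets of bounded size. At most $h(\Delta+1)$ packets involve heavy vertices. The others fall into boundedly many *kinds*, according to their multisets of full stars. Let $q$ be a bound on the size of the graphs obtained by wiring these kinds, and put

$$L=\bigl(h+q(h+1)\bigr)(\Delta+1)^6+1.$$

If the number of vertices of $N$ exceeds a suitable bounded multiple of $h$, then some kind occurs at least $L$ times. Wire it into a graph $H$. The full star of each vertex of $H$ occurs at $L$ or more vertices of $N$. In particular, its profile is not anchored.

Choose $h+1$ copies of the vertex set of $H$ inside $N$, with matching full stars. We require all chosen vertices to be at distance at least six from one another and from the heavy vertices. A greedy choice succeeds, because the heavy vertices exclude at most $h(\Delta+1)^6$ candidates, and each chosen vertex excludes at most $(\Delta+1)^5$.

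Edit $i$ deletes the $i$th copy and reconnects its neighbors as follows. An edge of $H$ pairs a half-edge at some $x$ with a half-edge at some $x'\ne x$. Let the corresponding edges of $N$ be $xu$ and $x'v$. Their labels at $x$ and $x'$ are reverses of each other, so $v$ has the profile of $x$, and $u$ has the profile of $x'$. Give $(v,u)$ the 2-type that $(x,u)$ had.

Perform any set of these edits. By the distance condition, the new edges form a matching between vertices that were not adjacent. Every surviving vertex keeps its full star, so (1) still holds. The deleted vertices and the ends of the new edges are unanchored.

It remains to exclude 4-cycles through new edges. A 4-cycle with exactly one new edge would put two chosen vertices at distance at most five. A 4-cycle with two new edges $uv$ and $u'v'$ has, after renaming, old edges $uu'$ and $vv'$. Then $u,u'$ were neighbors of the same chosen vertex, and so were $v,v'$. This gives parallel edges in $H$, which is impossible.

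By Lemma B.3, every combination of edits is good. Each slot depends on at most two edits. Since there are $h+1$ edits, Lemma 4.2 gives a smaller good variant that satisfies (1) and has $f\ne0$. This contradicts the choice of $N$.

As $|C|$ is bounded and $h=k(m+1)$, the theorem follows. □

## Appendix C. Proof of Theorem 5.2

Add to each table a row-ID column $\mathit{id}$ that determines all columns and that $f$ ignores. Tables become sets, and a key $K$ becomes the fd $K\to\mathit{id}$. Let $a$ be the new largest arity. A table satisfies the fds exactly when any two rows agree on a set of columns that is closed under the fds. The empty set is closed, and so is any intersection of closed sets.

### C.1 Gadgets

Draw an arc from column $A$ to column $B$ if the fds imply $A\to B$, or if $\Sigma$ contains the inclusion $B\subseteq A$. The number of distinct values cannot increase along an arc. So an fd $A\to B$ within a strongly connected component has a converse that holds in all finite databases satisfying $\Sigma$ [10]. Add these converses, and repeat until nothing changes.

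Write $A^+$ for the closure of $\{A\}$. Put $[A]=\{B\in A^+:A\in B^+\}$ and $A^-=A^+\setminus[A]$. In a topological order of the components, $[A]$ lies in one component and $A^-$ lies in later ones.

**Lemma C.1.** *For each column $A$ one can compute a database $P_A$ that satisfies the fds, with a row $q$ in the table of $A$, such that:*

1. *the entry of $q$ in a column is repeated in that column exactly when the column is in $A^-$;*
2. *the inclusion dependencies hold when the entries of $q$ in $[A]$ are disregarded.*

*Proof.* Start with $q$ and, for each $B\in A^-$, a row that agrees with $q$ on $B^+$ and has new values elsewhere. The fds and condition 1 hold. Let $\nu(B)$ be the number of values in column $B$, disregarding the entries of $q$ in $[A]$. It is constant on each set $[B]$.

Adding a row of new values to a table $R$ raises $\nu$ by $\mathbf 1_R$, the indicator vector of its columns. For $B\notin[\mathit{id}]$, adding two rows of new values that agree exactly on $B^+$ raises $\nu$ by $2\cdot\mathbf 1_R-\mathbf 1_{B^+}$. For $B\in[\mathit{id}]$ we have $\mathbf 1_{B^+}=\mathbf 1_R$. Hence, for any integers $c_B\ge0$ and all sufficiently large $n$, we can reach the vector

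$$\nu+n\mathbf 1-\sum_B c_B\mathbf 1_{B^+}.$$

Choose the $c_B$ component by component, in topological order. Raising $c_B$ affects only $[B]$ and later components. So we can give all columns of a component a common size below that of all earlier components.

Finally, rename the counted values of each column to an initial segment of a fixed sequence of values, and give the disregarded entries new values. This preserves the fds and condition 1, and it establishes condition 2. □

### C.2 Cutting the Tables

Let $D$ be a witness. A *node* $u$ consists of a set $[A]$ and the restriction $t_u$ of some row of $D$ to $A^+$. Put $u'\le u$ if $t_u$ extends $t_{u'}$. At most $a$ nodes lie at or below any node. The nodes for $[\mathit{id}]$ are the rows of $D$.

For each node $u$, take $k+1$ copies of $P_A$ on new, disjoint values. In each copy, overwrite the entries of $q$ in $A^+$ by $t_u$. Call the resulting rows the *rows of $u$*. If $u$ is a row of $D$, they all coincide with that row and are identified with it.

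Adding any of these copies to $D$ preserves $\Sigma$. The inclusion dependencies hold by Lemma C.1, since the entries of $t_u$ already occur in their columns. Any two rows of nodes agree on an intersection of closed sets, and they share no entry of a column with the other gadget rows.

The family is 1-local. Lemma 4.2 therefore gives a witness that contains at least one copy for every node. Fix one such copy for each $u$, and let $z_u$ be the original entries of its row $q$ in $A^-$.

For a downward closed set $\mathcal L$ of nodes, obtain $D_{\mathcal L}$ from this witness as follows. For every $u\notin\mathcal L$, replace the entries in $A^-$ of all rows of $u$ by $z_u$. We check that $D_{\mathcal L}\models\Sigma$.

No column changes its set of values. The entries of $z_u$ were already present, and each value of $D$ in a column $B$ remains in the rows of its node for $[B]$. So the inclusion dependencies hold.

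For the fds, let $u\notin\mathcal L$. Its entries in $[A]$ occurred in those columns only in rows of nodes $u'\ge u$. All these nodes are outside $\mathcal L$, and for $u'\ne u$ the entries have been overwritten. So distinct rows of $u$ agree exactly on $A^+$. They agree with the other rows of the fixed copy as $q$ originally did, and with no further row in any column. All these sets of columns are closed, and the remaining pairs of rows are unchanged.

Choose $\mathcal L$ minimal with $f(D_{\mathcal L})\ne0$. Removing maximal nodes of $\mathcal L$ is a 1-local family, so by Lemma 4.2 there are at most $k$ of them. Hence $|\mathcal L|\le ka$.

Connect two rows of a table if they agree in some column, and call the connected components *pieces*. A piece of $D_{\mathcal L}$ either consists of rows of nodes in $\mathcal L$, or lies within one gadget copy together with the rows of its node. Each node has at most $k+1$ rows. So all pieces have at most $b$ rows, for a number $b$ computable from $\Sigma$ and $k$.

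### C.3 Reduction to Theorem 5.1

A *shape* is the pattern of within-column equalities of a piece that has at most $b$ rows and satisfies the fds. For each table and shape, create a new ordinary table. It has one column for each distinct value in each original column of the shape, so that a piece becomes a single row.

Impose two conditions on the new tables.

- No value occurs twice among the cells derived from the same original column.
- For each inclusion $B\subseteq B'$, every value in a cell derived from $B$ occurs in a cell derived from $B'$.

Both are expressible in $C^2$. Every database satisfying them decodes to a database satisfying $\Sigma$, and $D_{\mathcal L}$ is such a decoding.

Any $k$ decoded rows come from at most $k$ new rows, so $f$ composed with decoding has degree at most $k$. Theorem 5.1 gives a witness with a computably bounded number of new rows. Each of them decodes to at most $b$ rows, which proves the theorem. □
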